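# Subsuming Determinantal Identification with Block Formulas Is NP-Hard in Linear Structural Causal Models

Claude

*Autonomous unpublished manuscript*

## Abstract

An identification criterion that is NP-hard to check can sometimes be absorbed into a stronger, polynomial-time one, as the auxiliary cutset algorithm (ACID) shows. We prove two barriers to doing this for the determinantal criterion of Weihs et al. First, a criterion that subsumes it is NP-hard whenever its formulas remain valid for vector-valued variables, as those of ACID do. The formulas may have any length and need not be returned. Second, under two average-case assumptions from cryptography, no polynomial-time algorithm can always find an arithmetic formula for an effect, even when a ratio of two covariance minors is promised to identify it. Both barriers also hold for the latent-factor half-trek criterion.

## 1. Introduction

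Regression describes how variables move together. To learn what happens when one of them is changed, an analyst also needs assumptions about how the data arose. A linear structural causal model (SCM) records these assumptions in a graph, and identification is the task of turning the graph into a formula for a causal effect in terms of observed covariances.

The tools for this task have grown from instrumental variables (Wright, 1928) to instrumental sets (Brito & Pearl, 2002), half-treks (Foygel et al., 2012) and auxiliary variables (Chen et al., 2017). Some of these criteria are expensive: finding a simple conditional instrumental set is NP-hard (Kumor et al., 2019).

Kumor, Cinelli & Bareinboim (2020) showed that such hardness need not matter. Their algorithm ACID runs in polynomial time and identifies everything that generalized instrumental sets do. It never solves the hard search problem, because it reaches the same effects through other formulas. Proving a criterion NP-hard therefore says little about whether the *effects* it identifies are out of reach.

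One prominent criterion lies outside their subsumption theorem. The determinantal criterion of Weihs et al. (2018), known as TSID, expresses an effect as a ratio of two covariance minors, and it too is NP-hard to check (Kumor et al., 2019). The same is true of the latent-factor half-trek criterion, LF-HTC (Barber et al., 2022). One could hope that a better kind of cutset or auxiliary variable would absorb these as well.

Later work does not settle this. Dörfler et al. (2024) decide generic identifiability in polynomial space, and prove hardness when a particular covariance matrix is part of the input. Hollering et al. (2026) find formulas of bounded degree in quasi-polynomial time, whereas determinantal formulas have unbounded degree. Complete efficient criteria are available for tree-shaped models (van der Zander, 2026).

We prove lower bounds that apply to whole families of stronger methods at once. Our contributions are:

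- Call a criterion *block-sound* if each effect it accepts has a formula that also works when the nodes are vectors of any common dimension. ACID and TSID are block-sound. We prove that **every block-sound criterion that subsumes TSID is NP-hard** (Theorem 3.5).
- We remove block-soundness for algorithms that return a formula. Assume that planted non-expanding sets are undetectable and that sparse noisy linear equations over large fields are pseudorandom. Then **there are graphs with a determinantal formula on which no efficient algorithm finds any arithmetic formula**, or any nonzero polynomial constraint of the model (Theorem 4.2).
- We obtain both results for LF-HTC (Corollary 4.3).

We do not rule out an efficient yes/no test that subsumes TSID, is not block-sound, and returns no formula.

## 2. Preliminaries

Let $G=(V,D,B)$ be an acyclic mixed graph. Its linear SCM is $X=\Lambda^TX+\epsilon$. The matrix $\Lambda$ is supported on $D$. The error covariance $\Omega$ is positive definite and is supported on $B$ and the diagonal. Thus

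$$\Sigma=(I-\Lambda)^{-T}\Omega(I-\Lambda)^{-1}.$$

The *flow graph* has a source copy $i$ and a sink copy $i'$ of each node. Its edges are $i\to i'$ for every node, $i\to j'$ whenever $i\leftrightarrow j$, and both $j\to i$ and $i'\to j'$ whenever $i\to j$. Weighted by the corresponding parameters, the paths from $i$ to $j'$ sum to $\sigma_{ij}$.

### 2.1. Determinantal Certificates

**Definition 2.1.** A *determinantal certificate* for $x\to y$ is a pair of node sets $S,T$, both avoiding $y$ and its descendants, with $x\notin T$ and $|S|=|T|+1$, such that in the flow graph:

1. there are $|S|$ vertex-disjoint paths from $S$ to $T'\cup\{x'\}$;
2. after $x'\to y'$ is deleted, some set of $|T|$ vertices meets every path from $S$ to $T'\cup\{y'\}$.

Given a certificate, Theorem 3.8 of Weihs et al. (2018) shows that, for almost all parameters,

$$\lambda_{xy}=\frac{\det\Sigma_{S,\,T\cup y}}{\det\Sigma_{S,\,T\cup x}}.\tag{1}$$

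A *criterion* is any set of accepted pairs $(G,x\to y)$. It *covers TSID* if it accepts every edge that has a certificate. This asks for only one application of (1), so our lower bounds also apply to iterated versions.

### 2.2. Block Formulas

In the *width-$t$ model* of $G$, every node is a vector in $\mathbb R^t$. The entries of $\Lambda,\Omega,\Sigma$ become $t\times t$ blocks, and $\Lambda,\Omega$ keep their zero patterns.

**Definition 2.2.** A *block formula* for $\lambda_{xy}$ is a finite straight-line program with the following properties.

- Its inputs are the blocks $\Sigma_{ij}$ and real multiples of $I$.
- An instruction adds or multiplies two blocks, transposes a block, or inverts a square array of blocks.
- For every $t$, at almost all parameters of the width-$t$ model, the same program is defined and returns $\lambda_{xy}$.

A criterion is *block-sound* if every edge it accepts has a block formula.

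This class contains the usual methods because they share one basic operation, which we call a *cut step*. Take lists $S,T,C$ of variables or previously constructed auxiliary variables, with $|S|=|T|+|C|$. Let $y^\dagger=y-\beta^TC$, where $\beta$ collects unknown direct or partial effects. Suppose that:

- splitting paths at $|T|$ cut vertices factors $\Sigma_{S,T\cup y^\dagger}$ through those vertices;
- $\Sigma_{S,T\cup C}$ is generically nonsingular in the scalar model.

The step reads $\beta$ from the $C$-rows of $\Sigma_{S,T\cup C}^{-1}\Sigma_{S,y}$.

Instrumental sets and ACID's partial-effect instrumental sets are cut steps with $T=\emptyset$. Instrumental cutsets and TSID allow $T\neq\emptyset$. The path splittings for ACID appear in Eq. (5) and Theorem A.2 of Kumor et al. (2020).

**Proposition 2.3.** *Every coefficient obtained by finitely many cut steps and regressions has a block formula.*

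## 3. Hardness of Subsumption with Block Formulas

We first describe graphs in which a certificate comes from a small set with few neighbors. We then show that any block formula yields a version of such a set made of subspaces. Finally, we choose instances in which these subspaces can be rounded to a clique.

### 3.1. Proxy graphs

Suppose that two candidate instruments $z_1,z_2$ for $x\to y$ are both confounded with a covariate $h$. Suppose that $h$ is also confounded with $y$ and with a proxy $r$. After regressing on $h$, the covariances have the form

$$\sigma_{z_ir\cdot h}=a_if_r,\qquad \sigma_{z_iy\cdot h}=a_if_y+\sigma_{z_ix\cdot h}\lambda_{xy}.$$

Neither instrument is valid. The proxy reveals $a_1/a_2$, however, so a known combination of the instruments cancels the bias. This use of proxies goes back at least to Kuroki & Pearl (2014). Our graphs have many covariates and too few proxies to cancel them all.

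A *pattern* is a bipartite graph $\mathcal P\subseteq Z\times H$, with neighborhoods written $N(\cdot)$. The *proxy graph* $G(\mathcal P,\ell)$ has instruments $Z$, covariates $H$, a treatment $x$, and a set $R$ consisting of $y$ and $\ell-1$ proxies. Put $O=Z\cup R\cup\{x\}$. The edges are:

- a complete DAG on $H$, all edges from $H$ to $O$, and $x\to y$;
- $z\leftrightarrow h$ for $(z,h)\in\mathcal P$, and $h\leftrightarrow r$ for all $h\in H$, $r\in R$;
- all bidirected edges within $Z\cup\{x\}$, and all within $R\cup\{x\}$.

Here $\lambda_{xy}$ is also the total effect of $x$ on $y$.

Let $J_\lambda$ be the identity on $O$ with $\lambda$ placed in block $(x,y)$. For symmetric $K,\Psi$ and arbitrary $\beta$, define

$$\Sigma(\nu,Y,\lambda)=\begin{pmatrix}K&K\beta\\ \beta^TK&\beta^TK\beta+J_\lambda^T\Psi J_\lambda\end{pmatrix},\tag{2}$$

where $Y=\Psi_{ZR}$ and $\nu$ lists $K$, $\beta$ and the remaining free entries of $\Psi$.

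**Lemma 3.1.** *At every width, the pairs $(\Sigma,\lambda_{xy})$ of the model of $G(\mathcal P,\ell)$ are exactly the pairs $(\Sigma(\nu,AF,\lambda),\lambda)$ with $K,\Psi$ positive definite. Here $A$ is any $Z\times H$ block matrix supported on $\mathcal P$, and $F$ is any $H\times R$ block matrix.*

Call $Z_0\subseteq Z$ *shrinking* if $|N(Z_0)|<|Z_0|$.

**Lemma 3.2.** *If $\mathcal P$ has a shrinking set of size at most $\ell$, then $x\to y$ has a determinantal certificate in $G(\mathcal P,\ell)$.*

### 3.2. From formulas to subspaces

A stronger method might combine all the instruments through many rounds of auxiliary variables, without ever selecting a shrinking set. To constrain it, we differentiate its formula.

The gradient of one output entry with respect to $Y$ has rank bounded in terms of the program alone. Since the width is arbitrary, we can make it far larger than that rank. A dimension count then restricts the gradient's row spaces.

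**Lemma 3.3.** *Suppose that $\lambda_{xy}$ has a block formula in $G(\mathcal P,\ell)$. Then there is a nonzero finite-dimensional real space $W=\sum_{z\in Z}W_z$ such that the subspaces $W_h=\sum_{z\in N(h)}W_z$ satisfy*

$$\sum_{h\in H}\dim W_h\le\sum_{z\in Z}\dim W_z,\tag{3}$$

$$\sum_{h\in H}\dim(U\cap W_h)\le\ell\dim U\quad\text{for every subspace }U\subseteq W.\tag{4}$$

If $\dim W=1$, these conditions describe a set $Z_0$ with $|N(Z_0)|\le\min(|Z_0|,\ell)$, nearly the hypothesis of Lemma 3.2. In general we have no bound on $\dim W$.

The gradient is a stress matrix in the sense of low-rank completion (Singer & Cucuringu, 2010). A link between noncommutative rational relations and finite-rank operators also appears in Mai et al. (2023).

### 3.3. From subspaces to cliques

**Lemma 3.4.** *Let $\Gamma$ be a graph on $n$ vertices with edge set $E$. Let $2\le k\le n$ and $\varepsilon=1/(20n^7)$. Suppose that subspaces $W_v$ of a nonzero finite-dimensional real space $W$, one for each vertex, satisfy*

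$$\sum_v\dim(U\cap W_v)\le(k+\varepsilon)\dim U\quad\text{for every subspace }U\subseteq W,\tag{5}$$

$$\sum_{uv\in E}\dim(W_u\cap W_v)\ge\Big(\tbinom k2-\varepsilon\Big)\dim W.\tag{6}$$

*Then $\Gamma$ has a clique of size $k$.*

The tolerance is inverse polynomial and independent of $\dim W$, which is what allows a polynomial-size reduction. The proof uses (5) to choose an inner product, following the isotropic-position method of Barthe (1998), Forster (2002) and Bennett et al. (2008). Condition (6) then forces the orthogonal projections onto the $W_v$ to nearly commute. We round them by successive measurement, a technique from entangled games (Kempe et al., 2011).

### 3.4. The reduction

We adapt Stockmeyer's reduction from CLIQUE to small shrinking sets (see McCormick, 1983), adding multiplicities to obtain the required tolerance. Given $(\Gamma,k)$ with $2\le k\le n$ and $E\ne\emptyset$, put

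$$a=20n^7,\qquad b=a(ka+1),\qquad \ell=b\tbinom k2,\qquad c=\ell-ka-1.$$

Let $Z$ contain $b$ copies of each edge of $\Gamma$. Let $H$ contain $a$ copies of each vertex, together with $c$ *common* nodes. In $\mathcal P$, join each copy of $uv$ to all copies of $u$, all copies of $v$, and all common nodes.

**Theorem 3.5.** *If $\Gamma$ has a $k$-clique, then $x\to y$ has a determinantal certificate in $G(\mathcal P,\ell)$. Otherwise $\lambda_{xy}$ has no block formula of any length. Consequently, every block-sound criterion that covers TSID is NP-hard.*

In particular, unless P = NP, no polynomial-time method built from cut steps and regressions can subsume TSID, however it chooses its cutsets and auxiliary variables.

## 4. Hardness of Finding Arbitrary Formulas

Scalar covariances commute, and methods based on polynomial elimination can exploit this. We now allow such methods, provided that they return their answer.

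A *scalar formula* for $\lambda_{xy}$ is a straight-line program with inputs $1$ and $\sigma_{ij}$ and operations $+,-,\times,\div$. It must be defined and equal $\lambda_{xy}$ at almost all parameters. Intermediate results may be reused, so its degree can be exponential in its size. A *constraint* is a division-free program for a nonzero polynomial in $\Sigma$ that vanishes on the model.

A *random hypergraph* is a list of $m$ independent uniform $d$-subsets of $[n]$. To obtain a *planted hypergraph*, choose $k$ positions and $\lfloor k/3\rfloor$ vertices uniformly, and resample the edges in those positions inside those vertices.

**Assumption 4.1.** There are efficiently computable parameters with $3d\le k\le n\le m\le n^{O(1)}$ and $\eta\le 1/(32k\lceil\log_2m\rceil)$ for which both statements below hold against randomized polynomial-time tests.

1. *Hidden non-expansion.* Random and planted hypergraphs can be distinguished only with advantage $o(1)$.
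2. *Sparse noisy equations.* Fix any integer $\gamma\ge1$ and let $p$ be a random $n^\gamma$-bit prime. Let $M\in\mathbb F_p^{m\times n}$ have uniform nonzero entries on the supports given by a random hypergraph. Let $s\in\mathbb F_p^n$ be uniform. Let each coordinate of $e$ independently be uniform with probability $\eta$ and zero otherwise. Given $p$ and $M$, the vector $Ms+e$ can be distinguished from uniform only with advantage $o(1/(k\log^2m))$.

The first is the decisional unbalanced expansion assumption of Applebaum, Barak & Wigderson (2010). The second is a form of sparse learning parity with noise over large fields (Applebaum et al., 2017; Dao et al., 2023). Both are conjectures. A candidate choice is $d=10$, $m=n^2$, $k\approx n^{0.1}$ and $\eta\approx n^{-0.2}$.

Put $\rho=\lceil\log_2m\rceil$ and $\ell=2k\rho$. Given a hypergraph, define

$$Z=[m]\times[2\rho],\qquad H=([n]\times[2\rho])\sqcup([m]\times[\rho]).$$

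Join the instrument $(j,\alpha)$ to $(i,\alpha)$ in the first part of $H$ whenever vertex $i$ lies in edge $j$. Also join it to the $\rho$ *spare* nodes $\{j\}\times[\rho]$ in the second part. Let $G_n$ be the proxy graph obtained in this way from a planted hypergraph.

**Theorem 4.2.** *For large $n$, every graph $G_n$ has a determinantal certificate for $x\to y$ and implies a vanishing covariance minor. Under Assumption 4.1, every randomized polynomial-time algorithm given $G_n$ has probability $o(1)$ of returning a scalar formula for $\lambda_{xy}$ or a constraint.*

As in the cryptosystem of Applebaum, Barak & Wigderson, the planted set acts as a secret key. The spare nodes absorb sparse noise exactly while leaving that set shrinking. Any formula would then give a polynomial that distinguishes noisy equations from random ones, in the manner of an algebraic natural proof (Forbes et al., 2018).

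The covariates can also be made latent. A *latent-factor graph* has independent errors and independent standardized latent source nodes. Its width-$t$ model and its formulas are defined as before.

**Corollary 4.3.** *On acyclic latent-factor graphs, every block-sound criterion that accepts all edges identified by LF-HTC is NP-hard. Under Assumption 4.1, no randomized polynomial-time algorithm returns a scalar formula with probability at least $2/3$ for every such edge.*

## 5. Conclusion

ACID showed that the hardness of conditional instrumental sets can be avoided by changing the formula. For determinantal identification, this is impossible with block-sound methods unless P = NP. Under Assumption 4.1, it is impossible with any method that returns a scalar formula.

These results concern exact formulas on large graphs, and do not preclude numerical estimation at favorable parameter values. It remains open whether a polynomial-time test can certify the identifiability of every TSID effect without supplying a formula.

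## A. Appendix

Section A.1 treats cut steps and proxy graphs. Sections A.2 and A.3 prove the NP-hardness theorem. Sections A.4 and A.5 prove the results of Section 4.

### A.1. Cut Steps and Proxy Graphs

**Proof of Proposition 2.3.** We use induction on the number of steps. Tensor a generic scalar parameter value with $I_t$. Every matrix inverted in the derivation is then nonsingular, so it is nonsingular at almost all width-$t$ parameters. Regressions are already block operations.

In a cut step, splitting a path preserves the order of its edge weights, so the factorization holds for blocks. Hence $\Sigma_{S,T\cup y^\dagger}$ has rank at most $t|T|$. Its submatrix $\Sigma_{S,T}$ has exactly that rank, so $\Sigma_{S,y^\dagger}=\Sigma_{S,T}\zeta$ for some $\zeta$. Therefore

$$\Sigma_{S,y}=\Sigma_{S,T}\zeta+\Sigma_{S,C}\beta,$$

and the step returns $\beta$. ∎

**Proof of Lemma 3.1.** The vectors $X_H$ and $\epsilon_H$ are invertible linear functions of each other. The residual of $\epsilon_O$ on $\epsilon_H$ has covariance

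$$\Psi=\Omega_{OO}-\Omega_{OH}\Omega_{HH}^{-1}\Omega_{HO}.$$

The residual of $X_O$ on $X_H$ is $J_{\lambda_{xy}}^T$ times this residual. This gives (2), with $K=\Sigma_{HH}$ and $\beta$ the regression coefficients. Since $\Omega_{ZR}=0$, we have $\Psi_{ZR}=AF$ for

$$A=-\Omega_{ZH}\Omega_{HH}^{-1},\qquad F=\Omega_{HR}.$$

As $\Omega_{HH}$ is block diagonal, $A$ is supported on $\mathcal P$.

Conversely, the block Cholesky factorization of $K$ determines $\Lambda_{HH}$ and $\Omega_{HH}$. Set

$$\Omega_{ZH}=-A\Omega_{HH},\quad\Omega_{HR}=F,\quad\Omega_{Hx}=0,\quad\Omega_{OO}=\Psi+\Omega_{OH}\Omega_{HH}^{-1}\Omega_{HO}.$$

Then $\Omega$ is positive definite and $\Omega_{ZR}=0$. Put $\lambda_{xy}=\lambda$. All edges from $H$ to $O$ are present, so we can choose their coefficients to match $\beta$, treating $y$ last. ∎

We will use two properties of (2) when $Y$ is unrestricted.

**(P1)** The variable $Y$ occurs only in $\Sigma_{ZR}$ and its transpose, and $\Sigma_{ZR}-Y$ does not depend on $Y$.

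**(P2)** Replacing $(\lambda,\Psi)$ by $(\lambda+\Delta,\ J_\Delta^{-T}\Psi J_\Delta^{-1})$ leaves $\Sigma$ unchanged, because $J_{\lambda+\Delta}=J_\Delta J_\lambda$.

**Proof of Lemma 3.2.** Pass to an inclusion-minimal shrinking subset $Z_0$, and fix $z_0\in Z_0$. By Hall's theorem, $Z_0\setminus\{z_0\}$ can be matched into $H_0=N(Z_0)$. Thus $|H_0|=|Z_0|-1\le\ell-1$, and the matching covers $H_0$. Choose a set $R_0$ of $|H_0|$ proxies and a bijection $H_0\to R_0$. Put

$$S=Z_0\cup H,\qquad T=R_0\cup H.$$

The following single edges of the flow graph are disjoint and prove condition 1:

- $z_0\to x'$;
- $z\to h'$ for each matched pair $(z,h)$;
- $h\to r'$ for each pair in the bijection;
- $h\to h'$ for each $h\in H\setminus H_0$.

For condition 2, take the cut $H\cup H_0'$, which has size $|T|$. A path from $H$ starts in the cut. The first edge of a path from $Z_0$ enters $H$, $H_0'$, $Z'$ or $x'$. Once $x'\to y'$ is deleted, the vertices of $Z'\cup\{x'\}$ have no outgoing edges, and none is a target. ∎

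### A.2. From Formulas to Subspaces

Write $F_h$ for block row $h$ of $F$, a $t\times\ell t$ matrix. If $M$ has block rows indexed by $Z$, write $M_z$ for one block row and $M_{N(h)}$ for the stack of those indexed by $N(h)$.

**Lemma A.1.** *Let $L\ge1$ and $t>(|Z|+|H|)L^2$. For almost all $(A,F)$ of width $t$:*

*(a) every matrix $M$ with at most $L$ columns and $A^TM=0$ satisfies $\sum_h\operatorname{rank}M_{N(h)}\le\sum_z\operatorname{rank}M_z$;*

*(b) every subspace $U\subseteq\mathbb R^{\ell t}$ of dimension at most $L$ satisfies $\sum_h\dim(U\cap\ker F_h)\le\ell\dim U$.*

*Proof.* All sets below are semialgebraic, and there are finitely many choices of ranks and dimensions. It suffices to show that each violating choice occurs on a set of positive codimension.

(a) Fix the number of columns, the ranks $q_z$ of $M_z$, and the ranks $q_h$ of $M_{N(h)}$. Such matrices $M$ form a set of dimension at most

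$$\sum_zq_z(t+L)\le t\sum_zq_z+|Z|L^2.$$

For fixed $M$, each of the $t$ columns in block column $h$ of $A$ must satisfy $q_h$ independent linear equations. Different columns involve different variables. The possible $A$ therefore have codimension at least

$$t\Big(\sum_hq_h-\sum_zq_z\Big)-|Z|L^2,$$

which is positive if the inequality fails.

(b) Fix $q\le L$ and integers $q_h\le q$. Tuples consisting of a $q$-dimensional $U$ and $q_h$-dimensional subspaces $U_h\subseteq U$ form a set of dimension at most $q\ell t+|H|L^2$. For a fixed tuple, the conditions $F_hU_h=0$ impose $t\sum_hq_h$ independent equations. The possible $F$ have codimension at least $t(\sum_hq_h-\ell q)-|H|L^2$, which is positive if the inequality fails. ∎

**Proof of Lemma 3.3.** The differential of every block computed by the program is a sum of terms $P\,(d\Sigma_{ij})\,Q$, and the number of terms is bounded independently of $t$. This follows by induction from the product rule and the identities

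$$d(M^{-1})=-M^{-1}(dM)M^{-1},\qquad(d\Sigma_{ij})^T=d\Sigma_{ji}.$$

Let $L\ge1$ be such a bound for the output $f$, and fix $t>(|Z|+|H|)L^2$.

By continuity, the program returns $\lambda_{xy}$ at every model point where it is defined. By Lemma 3.1, it is defined on a nonempty Zariski-open set of tuples $(\nu,A,F,\lambda)$, and a nonempty Euclidean-open set of these tuples gives model points. Choose a tuple in both sets that satisfies Lemma A.1.

Near $(\nu,AF,\lambda)$, with $Y$ unrestricted, define

$$g(\nu,Y,\lambda)=f(\Sigma(\nu,Y,\lambda))_{11}-\lambda_{11}.$$

Let $\mu=\partial g/\partial Y$ at the chosen point. It is a $|Z|t\times\ell t$ matrix with three properties.

*Its rank is at most $L$.* By (P1), when only $Y$ varies, the $(1,1)$ entry of each term $P(d\Sigma_{ij})Q$ is zero or has the form $u^T(dY)v$ for vectors $u,v$. This includes the terms involving $dY^T$.

*It is nonzero.* The function $g$ vanishes whenever $Y=AF$, so its derivatives in $\nu$ and $\lambda$ vanish at the chosen point. Along the transformation (P2), however, $g$ changes by $-\Delta_{11}$. Hence its derivative in $Y$ cannot vanish as well.

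*It annihilates the variations of $AF$.* Differentiating $g(\nu,AF,\lambda)=0$ in $F$ and in $A$ gives

$$A^T\mu=0,\qquad\mu_zF_h^T=0\quad\text{for }(z,h)\in\mathcal P.$$

Let $W$ and $W_z$ be the row spaces of $\mu$ and $\mu_z$. Then $1\le\dim W\le L$ and $W_h\subseteq\ker F_h$, so Lemma A.1(b) gives (4).

Finally, factor $\mu=MC$, where $C$ has full row rank $\dim W$. Then $A^TM=0$, $\operatorname{rank}M_z=\dim W_z$ and $\operatorname{rank}M_{N(h)}=\dim W_h$. Lemma A.1(a) gives (3). ∎

### A.3. Rounding and NP-Hardness

The next lemma is a form of isotropic position. We include a proof of the version we need.

**Lemma A.2.** *Suppose that finitely many subspaces $W_v\subseteq\mathbb R^w$ satisfy $\sum_v\dim(U\cap W_v)\le\kappa_0\dim U$ for all $U$. For every $\kappa>\kappa_0$, there is an inner product in which their orthogonal projections satisfy $\sum_v\Pi_v\preceq\kappa I$.*

*Proof.* Discard zero subspaces and let $V_v$ be a basis matrix for $W_v$. On positive definite matrices, consider

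$$\phi(M)=\sum_v\log\det(V_v^TMV_v)-\kappa\log\det M+\operatorname{tr}M.$$

We show that $\phi$ attains its minimum.

For an orthogonal matrix $Q$, let $U_j$ be the span of its first $j$ columns. Let $I_v$ be the set of indices at which $\dim(U_j\cap W_v)$ increases. An echelon basis shows that the minor of $Q^TV_v$ on rows $I_v$ is nonzero. The hypothesis gives

$$\sum_v|I_v\cap[j]|\le\kappa_0j\quad\text{for all }j.\tag{7}$$

The same minors stay bounded away from zero near $Q$. By compactness, there is $c_0>0$ such that every $Q$ admits sets $I_v$ of size $\dim W_v$ that satisfy (7) and whose squared minors are at least $c_0$.

Apply this to an eigenbasis of $M$, with eigenvalues $p_1\le\dots\le p_w$. Let $a_j$ count the sets $I_v$ containing $j$. The Cauchy–Binet formula gives

$$\sum_v\log\det(V_v^TMV_v)\ge\mathrm{const}+\sum_ja_j\log p_j.$$

By (7), the partial sums of $a_j-\kappa_0$ are nonpositive. Summation by parts yields

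$$\sum_j(a_j-\kappa_0)\log p_j\ge-\theta\log p_w,\qquad\theta=\kappa_0w-\sum_v\dim W_v\ge0.$$

Consequently,

$$\phi(M)\ge\mathrm{const}-\theta\log p_w+\sum_j\big(p_j-(\kappa-\kappa_0)\log p_j\big).$$

The right side tends to infinity if any eigenvalue tends to zero or infinity, so a minimizer exists. At that minimizer,

$$\sum_vV_v(V_v^TMV_v)^{-1}V_v^T+I=\kappa M^{-1}.$$

Multiplying on both sides by $M^{1/2}$ shows that the orthogonal projections onto the spaces $M^{1/2}W_v$ sum to $\kappa I-M$. ∎

**Proof of Lemma 3.4.** Apply Lemma A.2 with $\kappa=k+2\varepsilon$, and work in an orthonormal basis. Write $\tau=\operatorname{tr}/\dim W$ and $\|M\|^2=\tau(M^TM)$. Put $\Pi=\sum_v\Pi_v$. For distinct $u,v$, let $\Pi_{uv}$ project onto $W_u\cap W_v$ if $uv\in E$, and let it be zero otherwise.

*Step 1: the projections nearly commute.* Expanding the square gives

$$\|\Pi_u\Pi_v-\Pi_{uv}\|^2=\tau(\Pi_u\Pi_v)-\tau(\Pi_{uv}).$$

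Sum over ordered pairs. Using $\Pi^2\preceq\kappa\Pi$ and (6), we obtain

$$0\le\sum_{u\ne v}\|\Pi_u\Pi_v-\Pi_{uv}\|^2\le(\kappa-1)\tau(\Pi)-k(k-1)+2\varepsilon.\tag{8}$$

Since $k\ge2$, it follows that

$$\tau(\Pi)\ge\frac{k(k-1)-2\varepsilon}{k-1+2\varepsilon}\ge k-6\varepsilon.$$

Since $\tau(\Pi)\le\kappa$, the right side of (8) is at most $4k\varepsilon+4\varepsilon^2\le5n\varepsilon=\delta^2$, where $\delta=1/(2n^3)$. Hence

$$\|\Pi_u\Pi_v-\Pi_v\Pi_u\|\le2\delta$$

for all $u,v$, and $\tau(\Pi_u\Pi_v)\le\delta^2$ for distinct nonadjacent $u,v$.

*Step 2: a random vertex set.* Number the vertices $1,\dots,n$, and put $\Pi_v^1=\Pi_v$ and $\Pi_v^0=I-\Pi_v$. Give $s\in\{0,1\}^n$ the probability

$$\|\Pi_n^{s_n}\cdots\Pi_1^{s_1}\|^2.$$

These numbers sum to one. Let $S=\{v:s_v=1\}$, and define

$$\Phi_j(M)=\Pi_jM\Pi_j+(I-\Pi_j)M(I-\Pi_j).$$

Each $\Phi_j$ fixes $I$, preserves $\tau$, and does not increase the norm. Summing out the other coordinates of $s$ gives, for $u<v$,

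$$\Pr(v\in S)=\tau(\Pi_v),\qquad\Pr(u,v\in S)=\tau\big(\Pi_v\,\Phi_{v-1}\circ\cdots\circ\Phi_{u+1}(\Pi_u)\big).$$

The first identity holds for every vertex, so $\mathbb E|S|\ge k-6\varepsilon$.

The map $\Phi_j$ deletes the off-diagonal blocks with respect to $\Pi_j$. Therefore

$$\|\Phi_j(\Pi_u)-\Pi_u\|=\|\Pi_j\Pi_u-\Pi_u\Pi_j\|\le2\delta.$$

By telescoping, the composite above moves $\Pi_u$ by at most $2(n-2)\delta$. For nonadjacent $u,v$, the Cauchy–Schwarz inequality now gives

$$\Pr(u,v\in S)\le\delta^2+2(n-2)\delta\le2n\delta.$$

*Step 3: a clique.* The expected number of nonadjacent pairs in $S$ is at most $n^3\delta=1/2$. Delete one vertex from each such pair. The result is a clique of expected size at least $k-6\varepsilon-1/2>k-1$. Some outcome therefore has at least $k$ vertices. ∎

**Proof of Theorem 3.5.** The construction takes polynomial time, and $c>0$.

Suppose that $\Gamma$ has a $k$-clique. The copies of its edges form a set of $\ell$ instruments with $ka+c=\ell-1$ neighbors. Lemma 3.2 supplies a certificate.

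Conversely, suppose that a block formula exists, and take the subspaces from Lemma 3.3. Every common node has $W_h=W$. All copies of a vertex $v$ have the same subspace, which we call $W_v$. Inequality (4) becomes

$$c\dim U+a\sum_v\dim(U\cap W_v)\le(c+ka+1)\dim U.$$

This is (5) with $\varepsilon=1/a$.

If $z$ is a copy of $uv$, then $W_z\subseteq W_u\cap W_v$. Thus (3) gives

$$c\dim W\le\sum_z\dim W_z\le b\sum_{uv\in E}\dim(W_u\cap W_v).$$

Since $c/b=\binom k2-1/a$, this is (6). Lemma 3.4 supplies a $k$-clique.

A block-sound criterion that covers TSID therefore accepts the constructed edge exactly when $\Gamma$ has a $k$-clique. ∎

### A.4. Arbitrary Formulas

**Proof of Theorem 4.2.** *Step 1: the certificate and the minor.* The instruments belonging to the $k$ planted edges number $\ell=2k\rho$. They have at most $2k\rho/3+k\rho=5\ell/6$ neighbors, so Lemma 3.2 applies.

A minimal shrinking subset $Z_0$ has size at most $5\ell/6+1\le\ell-1$ for large $n$. Choose a set $R_1$ of $|Z_0|$ proxies. The matrix $(AF)_{Z_0,R_1}$ is singular, and it is the Schur complement of $K$ in $\Sigma_{Z_0\cup H,R_1\cup H}$. The determinant of the latter matrix therefore vanishes on the model.

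*Step 2: a correct output gives a vanishing polynomial.* Tracking numerators and denominators turns a scalar formula into division-free programs for integer polynomials $f_1,f_2$. The size grows by a constant factor. On the model, $f_1=\lambda_{xy}f_2$ and $f_2\not\equiv0$. Define

$$Q(\nu,Y,\lambda)=f_1(\Sigma(\nu,Y,\lambda))-\lambda f_2(\Sigma(\nu,Y,\lambda)).$$

If $Q$ were zero, applying (P2) with $\Delta=1$ and subtracting would give $f_2(\Sigma(\nu,Y,\lambda))\equiv0$. So $Q\ne0$.

If the output is a constraint, let $Q$ be its composition with (2). This is nonzero because (2) covers every positive definite matrix when $Y$ is unrestricted.

In both cases, Lemma 3.1 gives

$$Q(\nu,AF,\lambda)=0\tag{9}$$

on an open set. Hence (9) is an identity of integer polynomials and holds over every $\mathbb F_p$.

*Step 3: noisy equations have the form $AF$.* Fix any hypergraph. For each $\alpha\in[2\rho]$, draw an independent matrix $M_\alpha$ on its supports. For each $\alpha$ and $r\in R$, draw independent $s_{\alpha r},e_{\alpha r}$ as in Assumption 4.1. Define the *noisy matrix* by

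$$Y_{(j,\alpha),r}=(M_\alpha s_{\alpha r}+e_{\alpha r})_j.$$

Rows receive noise independently, each with probability at most $\eta\ell\le1/16$. The probability that some $j$ has more than $\rho$ noisy rows among its $2\rho$ rows is at most

$$m\,2^{2\rho}16^{-\rho}\le1/m.$$

Outside this event, $Y=AF$ with $A$ supported on the pattern. On the first part of $H$, use the entries of the $M_\alpha$ for $A$ and those of the $s_{\alpha r}$ for $F$. Assign each noisy row its own spare node. Put a $1$ in the corresponding entry of $A$, and put its noise in the corresponding row of $F$. Set all remaining entries to zero.

*Step 4: a test.* Fix a polynomial-time algorithm, clocked on all inputs. Let $L\ge n$ be a polynomial bound on the size of the program for $Q$ built from its output, whether or not that output is correct. Then $\deg Q\le2^L$, and its coefficients have absolute value at most $2^{2^L}$. Choose $\gamma$ with $n^\gamma\ge3L$ for large $n$, and let $p$ be an independent random $n^\gamma$-bit prime.

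The test receives a hypergraph, $p$, and a matrix $Y$ over $\mathbb F_p$. It runs the algorithm on the associated proxy graph and constructs $Q$, rejecting malformed output. It then draws $\nu,\lambda,\nu',Y',\lambda'$ independently and uniformly. It accepts exactly when

$$Q(\nu,Y,\lambda)=0\quad\text{and}\quad Q(\nu',Y',\lambda')\ne0\qquad\text{in }\mathbb F_p.$$

Suppose that $Y$ is uniform and independent of the hypergraph. If $Q$ is zero modulo $p$, the test rejects. Otherwise it accepts with probability at most $2^L/p=o(1)$, by the Schwartz–Zippel lemma.

Now suppose that the hypergraph is planted and $Y$ is noisy. Let $\pi_n$ be the algorithm's success probability. On success, $Q$ has a nonzero coefficient, which has at most $2^L$ prime divisors. There are at least $2^{2L}$ choices of $p$ for large $n$, so $Q$ remains nonzero modulo $p$ with probability $1-o(1)$. By (9), Step 3 and Schwartz–Zippel, the test accepts with probability at least $\pi_n-o(1)$.

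*Step 5: comparison.* Replace the planted hypergraph by a random one. The prime and the noisy matrix can be sampled efficiently, so Assumption 4.1(1) changes the acceptance probability by $o(1)$.

Next replace the $2\rho\ell=O(k\log^2m)$ vectors $M_\alpha s_{\alpha r}+e_{\alpha r}$ by uniform vectors, one at a time. A challenge from Assumption 4.1(2) can be placed at a uniformly chosen position in this sequence. Its matrix reveals the hypergraph and serves as $M_\alpha$, so all other vectors can be sampled. The total change in acceptance probability is thus $o(1)$.

We have reached the uniform case, and therefore $\pi_n=o(1)$. ∎

### A.5. Latent Factors

We recall the criterion of Barber et al. (2022). Let $S,T$ be disjoint sets of observed nodes avoiding $y$, and let $C$ be a set of latent nodes. Write $Pa(y)$ for the observed parents of $y$. The triple satisfies LF-HTC for $y$ if:

1. $|S|=|Pa(y)|+|C|$, $|T|=|C|$ and $T\cap Pa(y)=\emptyset$;
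2. every common latent parent of $S$ and $T\cup\{y\}$ lies in $C$;
3. there is a system of latent-factor half-treks from $S$ to $T\cup Pa(y)$ with no sided intersection, in which each node of $T$ is reached by a trek $s\leftarrow h\to r$ with $h\in C$.

When the nodes of $S\cup T$ have no observed parents, such a triple identifies the edges into $y$ with no further prerequisites.

**Proof of Corollary 4.3.** Given $(\mathcal P,\ell)$, take observed nodes $O$, with $x\to y$ the only edge among them. Make each $h\in H$ a latent source with children $N(h)\cup R$. Add $|Z|+1$ latent sources pointing to all of $Z\cup\{x\}$, and $\ell+1$ pointing to all of $R\cup\{x\}$.

At every width, $\Sigma=J_\lambda^T\Psi J_\lambda$ with $\Psi_{ZR}=AF$, where $A$ and $F$ are the loadings of $H$. The two added groups contribute arbitrary positive definite matrices on $Z\cup\{x\}$ and on $R\cup\{x\}$. Hence a nonempty open set of tuples $(\nu,A,F,\lambda)$ occurs, where $\nu$ now lists the other entries of $\Psi$. Properties (P1) and (P2) still hold. These are the only facts about the model used in Lemma 3.3 and in Steps 2–5 of Theorem 4.2.

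Given a shrinking set of size at most $\ell$, take $Z_0,H_0,R_0,z_0$ from the proof of Lemma 3.2. The triple $(Z_0,R_0,H_0)$ satisfies conditions 1 and 2. For condition 3, use the treks $z\leftarrow h\to r$ given by the matchings, together with $z_0\leftarrow g\to x$ for a latent node $g$ in the first added group. Thus LF-HTC identifies $x\to y$, and both reductions apply. ∎
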